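# More Dimensions, More Error: The Limits of Warm-up for Linear Residual VQ-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) trace the loss floor of VQ-VAEs to dimensional collapse and remove it by an unquantized warm-up. They suggest that the remedy extends to residual vector quantization (RVQ). We show that for linear networks on Gaussian data it can be harmful, because commitment losses on early RVQ stages move bits from strong modes to weak ones.

We first extend their rate-distortion model to $S$ stages of $K$ codewords, with total rate $R=S\log_2K$, keeping their diagonal initialization and unit total commitment weight. With commitment on the first stage, there is a source on which a cold start from small weights converges to the Shannon optimum, while every long warm-up is eventually worse by a factor $\Omega(K^{S-1}/R)$. No convergent run after a complete warm-up loses more than a factor $K^{S-1}$. For variances $j^{-\alpha}$ and fixed $K$, the optimal decay $R^{1-\alpha}$ becomes at best $R^{-\alpha/2}$ after a complete warm-up when $\alpha>2$. With equal commitment on all stages, it becomes at best $R^{-(\alpha+1)/2}$ when $\alpha>3$.

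The obstruction also holds for dense weights and actual nearest-neighbor codebooks. With optimal $k$-means at each stage and first-stage commitment, there is a two-dimensional source on which every stationary point is worse than the fully warmed-up checkpoint by a factor at least $K^{(S-1)/3-o(1)}$ as $K\to\infty$.

## 1 Introduction

Residual vector quantization lets a tokenizer reach rates that a single codebook cannot. Each stage quantizes the error left by the previous ones. It is standard in neural audio codecs (Zeghidour et al., 2021; Défossez et al., 2023) and is also used for images (Lee et al., 2022).

For a single codebook, Zhao et al. (2026) explain why training uses too few latent directions. Their *RD-AE flow* replaces the quantizer by the rate-distortion-optimal channel, and weak modes freeze when they fall below its water level. Their remedy, *AE warm-up*, learns these modes before quantization begins. Their lower bound on the final loss tends to the Shannon distortion $D(R)$ as the warm-up grows. They close by arguing that warm-up does not depend on the quantizer that follows it, and name RVQ as a beneficiary.

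There is a good reason to expect this. Gaussian sources are successively refinable (Equitz and Cover, 1991), so $S$ ideal stages reconstruct exactly as well as one ideal stage of the same total rate. A fully warmed-up linear model therefore starts ideal RVQ training at the Shannon optimum.

We show that training can then drive it far away. The reconstruction gradient depends on the error after the last stage, whereas the commitment gradient depends on errors after earlier stages. These are largest in the strongest directions, so the encoder shrinks those directions most. The latent spectrum flattens, and the quantizer spends its bits on weak modes. Collapse limits this damage by making weak modes unavailable. Warm-up makes them available.

**Contributions.** All results concern linear encoders and decoders and Gaussian data.

- (stationary points) We extend RD-AE to RVQ and determine the error profile at every stationary point, for dense weights and arbitrary commitment weights (Theorem 1).
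- (dynamics) For diagonal initialization and unit total commitment weight, we prove a loss lower bound that *increases* with warm-up length. It does not assume convergence (Theorem 2).
- (tightness) In that setting, with first-stage commitment, warm-up can cost a factor $\Omega(K^{S-1}/R)$ on a source where a cold start is optimal. Convergent runs after a complete warm-up cost at most $K^{S-1}$ (Theorem 3).
- (scaling) For power-law spectra, we find the loss exponent of convergent runs after a complete warm-up, apart from one threshold value of $\alpha$. Above the threshold, we also find the order of the best stationary loss (Theorem 4).
- (finite codebooks) We prove a stationary-point bound without the rate-distortion relaxation. It covers stagewise optimal $k$-means with first-stage commitment (Theorem 5 and Corollary 6).

**Prior work.** The closest work is Zhao et al. (2026), whose relaxation and warm-up protocol we adopt. Their theorem concerns one stage and diagonal weights, and our results do not contradict it. It builds on Saxe et al. (2014) and on the collapse documented by Zhang et al. (2025). Delayed quantization also appears in Łańcucki et al. (2020) and W. Zhao et al. (2026). Huh et al. (2023) study the optimization difficulties of straight-through training, and Fang et al. (2026) compare quantizers from a rate-distortion viewpoint.

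Replacing a spectrum by its square root is called *half-whitening*. It is classical as the optimal prefilter for a power-limited channel or a scalar quantizer (Jayant and Noll, 1984). Here training produces it in front of a vector quantizer, where it is suboptimal. We know of no earlier lower bound of this kind for RVQ training.

## 2 Background

**Residual quantization.** Let $z$ be the encoder output and set $r_0=z$. Stage $s$ maps $r_{s-1}$ to one of $K$ codewords $q_s$ and passes on $r_s=r_{s-1}-q_s$. Write $\hat z_s=q_1+\dots+q_s$. The decoder receives $z_q=\hat z_S$ and returns $\hat x$. Throughout, $S,K\ge2$ and $R=S\log_2K$. The objective is

$$
\mathcal L_{\rm rec}+\sum_{s=1}^S\beta_s\,\mathbb E\|z-\mathrm{sg}(\hat z_s)\|^2,
\qquad \mathcal L_{\rm rec}=\mathbb E\|x-\hat x\|^2,
$$

where $\beta_s\ge0$ and $\mathrm{sg}$ stops gradients. The straight-through estimator (STE) sets $\partial z_q/\partial z:=I$ (van den Oord et al., 2017). Define

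$$
B=\sum_s\beta_s>0,\qquad \theta^2=\frac1B\sum_s\beta_sK^{-2s}.
$$

Two choices of weights arise in practice.

- *Uniform commitment* gives all stages equal weight, as in Eq. (7) of Lee et al. (2022). Then $\theta\asymp1/(K\sqrt S)$.
- *First-stage commitment* has $\beta_2=\dots=\beta_S=0$, so $\theta=1/K$. It results from stacking standard VQ layers, each with its own STE. In that case $\partial r_1/\partial z=0$, so later commitment terms never reach the encoder. This effect has been discussed in the issue tracker of the public EnCodec code.

**Reverse water-filling.** For a nonzero nonnegative vector $\lambda$ and $n>1$, the water level $\mathsf{WL}(\lambda,n)$ is the number $D$ satisfying $\prod_j\max(1,\lambda_j/D)=n^2$. Equivalently,

$$
\mathsf{WL}(\lambda,n)=\max_{J\ne\emptyset}\Big(n^{-2}\prod_{j\in J}\lambda_j\Big)^{1/|J|},\tag{1}
$$

and the maximum is attained by $J=\{j:\lambda_j>D\}$. The optimal channel of rate $\log_2n$ splits a Gaussian vector with spectrum $\lambda$ into a reconstruction and an independent error with spectrum $\min(\lambda_j,D)$.

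We also use the standard entropy bound. If $y$ is Gaussian and $\hat y$ takes at most $n$ values, then

$$
\det\mathbb E[(y-\hat y)(y-\hat y)^\top]\ge n^{-2}\det\mathrm{Cov}(y).\tag{2}
$$

See Polyanskiy and Wu (2025) for this background.

**Data and warm-up.** The data are $x\sim\mathcal N(0,\Sigma)$, with $\Sigma=\mathrm{diag}(\sigma_j^2)$ and $\sigma_1\ge\dots\ge\sigma_d>0$. The Shannon optimum is

$$
D(R)=\sum_j\min(\sigma_j^2,\Delta),\qquad \Delta=\mathsf{WL}\big((\sigma_j^2)_j,K^S\big).
$$

The networks are $z=W_1x$ and $\hat x=W_2z_q$, with $W_1,W_2\in\mathbb R^{d\times d}$. Unquantized gradient flow from $W_1=W_2=\varepsilon I$, where $0<\varepsilon<1$, gives $W_1=W_2=\mathrm{diag}(\sqrt{g_j(T)})$ at time $T$, with

$$
g_j(T)=\big(1+(\varepsilon^{-2}-1)e^{-4\sigma_j^2T}\big)^{-1}
$$

(Saxe et al., 2014). We call a warm-up of length $T_{\rm wu}$ *complete* if $g_j(T_{\rm wu})\ge1/2$ whenever $\sigma_j^2>\Delta$. Such a warm-up has learned every mode that the Shannon solution uses.

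## 3 Theoretical model of residual quantization

Section 3.1 defines the flow, Section 3.2 describes its stationary points, and Section 3.3 follows it from a warm-up checkpoint.

### 3.1 Setup

**Information-theoretic relaxation.** We replace each stage by the optimal channel of rate $\log_2K$ for its current input. Write

$$
\Sigma_z=W_1\Sigma W_1^\top=U\,\mathrm{diag}(\lambda_j)\,U^\top.
$$

There are now $S$ water levels $D_s=\mathsf{WL}(\lambda,K^s)$. Mode $j$ is *active* if $\lambda_j>D_S$. Define

$$
c_j=(1-D_S/\lambda_j)_+,\qquad
\phi(y)=\sum_s\beta_s\min(y,D_s),\qquad
\eta_j=\phi(\lambda_j)/\lambda_j,
$$

with $c_j=0$ and $\eta_j=B$ when $\lambda_j=0$. By (1), $D_s\ge\lambda_jK^{-2s}$. Also $D_s\ge D_S$. Hence

$$
B\max\{\theta^2,\,1-c_j\}\le\eta_j\le B.\tag{3}
$$

**Residual RD-AE flow.** Let $M=U\mathrm{diag}(c_j)U^\top$ and $H=U\mathrm{diag}(\eta_j)U^\top$. The population updates, derived in Appendix A.1, are

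$$
\dot W_1=2(W_2^\top-W_2^\top W_2MW_1-HW_1)\Sigma,\qquad
\dot W_2=2\Sigma W_1^\top M-2W_2M\Sigma_z.\tag{4}
$$

If only $\beta_S$ is nonzero, this is the flow of Zhao et al. at rate $R$. For $W_1=\mathrm{diag}(u_j)$ and $W_2=\mathrm{diag}(v_j)$, we have $\lambda_j=\sigma_j^2u_j^2$ and

$$
\dot u_j=2\sigma_j^2\big[v_j(1-c_ju_jv_j)-\eta_ju_j\big],\qquad
\dot v_j=2\sigma_j^2c_ju_j(1-u_jv_j).\tag{5}
$$

### 3.2 Analysis of stationary points in the dense case

**Theorem 1.** *At any stationary point of (4) with $W_1\neq0$, the active latent coordinates are multiples of distinct principal components of $x$. Index these components by $\mathcal A\subseteq\{1,\dots,d\}$. Then $\mathcal L_{\rm rec}=\sum_{j\in\mathcal A}\ell_j+\sum_{j\notin\mathcal A}\sigma_j^2$, where*

$$
\ell_j=\frac{\sigma_j^2D_S}{\lambda_j}=\phi(\lambda_j)=\sigma_j\sqrt{\eta_jD_S}.\tag{6}
$$

*For every $J\subseteq\mathcal A$ with $|J|=k\ge1$,*

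$$
\max_{j\in J}\ell_j\ \ge\ \theta^{1-1/k}\Big(\max_{j\in J}\sigma_j\Big)\Big(\prod_{j\in J}\sigma_j\Big)^{1/k}2^{-2R/k}.\tag{7}
$$

**Proof sketch.** The decoder equation makes its active columns dual to the encoder rows. The encoder equation then forces them to be orthogonal eigenvectors of $\Sigma$. See Appendix A.2.

**Half-whitening mechanism.** The Shannon solution gives every active mode the same error. Last-stage commitment does too, because $\phi$ is then constant above $D_S$. With first-stage commitment, a mode with $D_S<\lambda_j\le D_1$ has $\eta_j=B$. On these modes, (6) makes both $\lambda_j$ and $\ell_j$ proportional to $\sigma_j$. Scaling all commitment weights by a common factor does not change $\theta$, so it does not weaken (7).

**Example.** Take eight stages of $1024$ codewords with first-stage commitment. Let eight modes have variance $1$ and let $56$ have variance $2^{-16}$. The Shannon solution uses all $64$ modes, and $D(R)=2^{-10.5}$.

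Equation (6) has a solution with all modes active, in which $\log_2(\lambda_j/D_S)$ equals $339/32$ on strong modes and $43/32$ on weak ones. Its loss is about $7.98\,D(R)$. The stationary point that has collapsed onto the eight strong modes has loss about $1.25\,D(R)$.

### 3.3 Effect of AE warm-up

In this subsection $B=1$, matching the normalization of Zhao et al. A *run* starts at $W_1=W_2=\varepsilon I$, trains without quantization for time $T_{\rm wu}$, and then follows (5).

**Theorem 2.** *Suppose $g_m(T_{\rm wu})\ge1/2$, and let*

$$
\mu=\mathsf{WL}\big((\sigma_1,\dots,\sigma_m),K^S\big)=\max_{k\le m}\Big(\prod_{j\le k}\sigma_j\Big)^{1/k}2^{-2R/k}.
$$

*Then the run satisfies*

$$
\limsup_{t\to\infty}\mathcal L_{\rm rec}(t)\ge\theta\sigma_1\mu/27 .
$$

*If also $D_S(t)\le\Gamma\mu^2$ at all times after the switch, for some $\Gamma\ge1$, then $\liminf_{t\to\infty}\mathcal L_{\rm rec}(t)\ge c_0\,\theta\sigma_1\mu/\sqrt\Gamma$, where $c_0>0$ is an absolute constant.*

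**Proof sketch.** The learned modes keep $D_S$ above $\mu^2/324$ forever. A small loss therefore requires a large $\lambda_1$. The commitment gradient then forces $v_1^2-u_1^2$ to grow at a fixed rate, although this quantity is bounded. See Appendices A.3 and A.4.

A longer warm-up permits a larger $m$, so it can only raise the first bound. The next theorem shows how large the cost can be.

**Theorem 3.**

*(i) Let $d=\lceil R\rceil$, $\sigma_1=1$, and $2^{-R-1}\le\sigma_j\le2^{-R}$ for $j\ge2$. Let $\varepsilon\le2^{-R-1}$. The run with $T_{\rm wu}=0$ converges, and its limiting loss is exactly $D(R)$. Every run with $g_d(T_{\rm wu})\ge1/2$ satisfies*

$$
\liminf_{t\to\infty}\mathcal L_{\rm rec}(t)\ \ge\ c_1\sqrt{\beta_1}\,\frac{K^{S-1}}{R}\,D(R),
$$

*where $c_1>0$ is an absolute constant.*

*(ii) For every $\Sigma$, every convergent run with a complete warm-up has limiting loss at most $K^{S-1}D(R)$.*

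**Proof sketch.** In (i), a cold start leaves the weak modes frozen, and a planar system governs the strong mode. After warm-up, Theorem 2 applies with a constant $\Gamma$. Part (ii) follows from (6) by bounding $D_1/D_S$ in two ways. See Appendix A.5.

In (i), the loss at the moment of switching tends to $D(R)$ as $T_{\rm wu}\to\infty$. The excess is created by quantized training. For first-stage or uniform commitment and large $S$, training loses asymptotically half of the checkpoint's signal-to-noise ratio in decibels.

**Power-law spectra.** The effect does not need a large spectral gap. In the next theorem, $K$ and $\alpha$ are fixed, $S\to\infty$, and implicit constants depend only on $K$ and $\alpha$.

**Theorem 4.** *Let $\sigma_j^2=j^{-\alpha}$ with $\alpha>1$ and $d\ge2R$, so that $D(R)\asymp R^{1-\alpha}$. Set $\nu=0$ for first-stage commitment and $\nu=1$ for uniform commitment. Let*

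$$
\gamma=\min\{\alpha-1,\ (\alpha+\nu)/2\}.
$$

*(i) Every run with a complete warm-up has $\liminf_{t\to\infty}\mathcal L_{\rm rec}(t)\gtrsim R^{-\gamma}$. If it converges and $\alpha\ne2+\nu$, its limiting loss is $\asymp R^{-\gamma}$.*

*(ii) If $\alpha>2+\nu$, the infimum of $\mathcal L_{\rm rec}$ over all stationary points of the dense flow (4) is $\asymp(R/\log R)^{1-\alpha}$.*

**Proof sketch.** Part (i) combines Theorem 2 with (6). For (ii), inequality (7) shows that keeping many more than $R/\log R$ of the leading modes ruins the first one. A fixed-point argument gives the matching stationary point. See Appendix A.6.

Above the threshold $\alpha=2+\nu$, there are thus three distinct orders of loss.

| Solution | Order of the loss |
|---|---|
| Shannon optimum | $R^{1-\alpha}$ |
| Best stationary point | $(R/\log R)^{1-\alpha}$ |
| Any limit after a complete warm-up | $R^{-(\alpha+\nu)/2}$ |

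The middle row limits every initialization and every stopping rule for the warm-up. If training converges, its $R$ bits do no better than $O(R/\log R)$ optimally allocated bits.

## 4 The obstruction with finite codebooks

We now drop the relaxation. Each $\hat z_s$ is a function of $z$ taking at most $K^s$ values, and $r_s=z-\hat z_s$. With $e=x-W_2z_q$, the weights are *stationary* if their population updates vanish:

$$
\mathbb E[ez_q^\top]=0,\qquad W_2^\top\mathbb E[ex^\top]=\sum_s\beta_s\mathbb E[r_sx^\top].\tag{8}
$$

**Setup.** We use two properties of the quantizer, where $\kappa\ge1$ and $D_S$ is still the water level of $\Sigma_z$:

$$
\text{(C)}\quad\sum_s\beta_s\mathbb E[r_s\hat z_s^\top]=0,
\qquad\qquad
\text{(Q)}\quad\mathbb E\|r_S\|^2\le\kappa D_S .
$$

Condition (C) holds for first-stage commitment whenever the first codewords are the centroids of their cells. It also holds for arbitrary weights if the codewords are stationary, at fixed assignments, for the matching codebook loss $\sum_s\beta_s\mathbb E\|\mathrm{sg}(z)-\hat z_s\|^2$. Indeed, that stationarity gives $\sum_{s\ge i}\beta_s\mathbb E[r_sq_i^\top]=0$ for each stage $i$, and summing over $i$ gives (C).

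**Theorem 5.** *For any commitment weights, every stationary pair $(W_1,W_2)$ whose quantizer satisfies (C) and (Q) has*

$$
\mathcal L_{\rm rec}\ \ge\ \frac1{9\kappa^d}\min\Big\{\sigma_d^2,\ \ \theta^{1-1/d}\sigma_1\Big(\prod_{j\le d}\sigma_j\Big)^{1/d}2^{-2R/d}\Big\}.
$$

**Proof sketch.** If the loss is far below $\sigma_d^2$, then (Q) and (2) force the final latent error to be isotropic up to powers of $\kappa$. Taking determinants in (8) gives the second term. See Appendix B.1.

By *greedy RVQ* we mean that each stage uses nearest-neighbor assignment with an MSE-optimal $K$-point codebook for its input. Appendix B.2 shows that greedy RVQ satisfies (Q) with $\kappa=O_{d,S}((\log K)^{2S})$, uniformly over the encoder.

**Corollary 6.** *Fix $S,d\ge2$, and set*

$$
a=1+\frac{2(S-1)}{d+1},\qquad \Sigma=\mathrm{diag}(1,K^{-2a},\dots,K^{-2a}).
$$

*Use greedy RVQ with first-stage commitment of any positive weight. As $K\to\infty$, the infimum of $\mathcal L_{\rm rec}$ over stationary points is $K^{-2a+o(1)}$. The fully warmed-up weights $W_1=W_2=I$ have loss at most $K^{-2a-2(S-a)/d+o(1)}$.*

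For $d=2$, the ratio is at least $K^{(S-1)/3-o(1)}$. For large $d$, the exponent $a$ is close to $1$. At stationarity on this source, all $S$ codebooks together then achieve only the loss exponent of one scalar quantizer with $K^a$ levels.

## 5 Discussion and Limitations

For RVQ, a larger latent dimension can accompany a larger loss. Warm-up affects which stationary point training reaches, but it cannot move the stationary points. Theorem 4 and Corollary 6 give sources on which all of them are suboptimal.

In the relaxed model, changing the objective removes this obstruction. Apply commitment only to the partial sum that the decoder receives, with weight $\beta$. Then $W_1=\beta^{-1/2}I$, $W_2=\beta^{1/2}I$ is stationary by (5) and attains $D(R)$. This pair remains stationary when the number of stages is sampled at random, since the update vanishes at each depth separately.

**Scope and future work.** We treat linear networks, Gaussian data and squared error, and report no experiments. The trajectory results use the relaxation, diagonal initialization and $B=1$. The upper bounds after warm-up assume convergence, while the lower bounds do not. For finite codebooks we treat stationary points only. Stagewise $k$-means with uniform commitment need not satisfy (C), so that combination is covered only in the relaxed model. The size of the effect in nonlinear codecs remains to be measured.

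## A Proofs for Section 3

Throughout the appendices, $\delta=K^{-2S}=2^{-2R}$.

### A.1 Residual RD-AE flow

Work in the eigenbasis of $\Sigma_z$ and put $D_0=\max_j\lambda_j$. Suppose $r_{s-1}$ is Gaussian with covariance $\mathrm{diag}(\min(\lambda_j,D_{s-1}))$ and is independent of $\hat z_{s-1}$. The numbers

$$
t_j:=\max\Big(1,\frac{\min(\lambda_j,D_{s-1})}{D_s}\Big)=\frac{\max(1,\lambda_j/D_s)}{\max(1,\lambda_j/D_{s-1})}
\quad\text{satisfy}\quad\prod_jt_j=K^2.\tag{9}
$$

Thus stage $s$ has water level $D_s$. It uses fresh noise to split $r_{s-1}$ into independent Gaussians $q_s$ and $r_s$, and this pair is independent of $\hat z_{s-1}$. By induction, $r_s$ is independent of $\hat z_s$ and has covariance $\mathrm{diag}(\min(\lambda_j,D_s))$.

Gaussian conditioning gives $\mathbb E[z_q\mid z]=Mz$ and $\sum_s\beta_s\mathbb E[r_s\mid z]=Hz$. Hence

$$
\mathbb E[z_qx^\top]=MW_1\Sigma,\qquad \mathbb E[z_qz_q^\top]=M\Sigma_z,\qquad\sum_s\beta_s\mathbb E[r_sx^\top]=HW_1\Sigma.
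$$

With $e=x-W_2z_q$, the STE updates are $\dot W_2=2\mathbb E[ez_q^\top]$ and $\dot W_1=2W_2^\top\mathbb E[ex^\top]-2\sum_s\beta_s\mathbb E[r_sx^\top]$. Substitution gives (4).

Since $I(z;z_q)\le R$, we always have $\mathcal L_{\rm rec}\ge D(R)$. For diagonal weights,

$$
\mathcal L_{\rm rec}=\sum_j\sigma_j^2\big[(1-c_j)+c_j(1-u_jv_j)^2\big].\tag{10}
$$

### A.2 Proof of Theorem 1

The flow and the loss are invariant under $(W_1,W_2)\mapsto(OW_1,W_2O^\top)$ for orthogonal $O$. We may therefore take $\Sigma_z$ diagonal. Let $a_j^\top$ be the rows of $W_1$ and $b_j$ the columns of $W_2$, so that $a_i^\top\Sigma a_j=\lambda_j\mathbf 1_{i=j}$.

**Diagonalization.** For active $j$, the decoder equation gives $b_j=\Sigma a_j/\lambda_j$. Hence $a_i^\top b_j=\mathbf 1_{i=j}$. Row $j$ of the encoder equation is

$$
b_j=\sum_ic_i(b_j^\top b_i)a_i+\eta_ja_j.
$$

Taking the inner product with an active $b_l$ gives $(1-c_l)b_j^\top b_l=\eta_j\mathbf 1_{j=l}$. Since $c_l<1$, the active columns are orthogonal, and $(1-c_j)\|b_j\|^2=\eta_j$.

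The displayed equation now reads $b_j=\|b_j\|^2a_j$. Thus $b_j$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda_j\|b_j\|^2$. Relabel so that this eigenvalue is $\sigma_j^2$.

**Errors.** The component of $x$ along $b_j/\|b_j\|$ is $\|b_j\|z_j$, and its reconstruction is $\|b_j\|z_{q,j}$. Its error is

$$
\ell_j=\|b_j\|^2D_S=\sigma_j^2D_S/\lambda_j.
$$

This also equals $\|b_j\|^2(1-c_j)\lambda_j=\eta_j\lambda_j$. Multiplying the two expressions completes (6). Directions orthogonal to the active columns are reconstructed as zero.

**Lower bound.** Let $i\in J$ maximize $\sigma_i$. By (3) and (6), $\ell_j\le\ell_i\sigma_j/(\theta\sigma_i)$ for $j\in J\setminus\{i\}$. Also $\prod_{j\in J}(\lambda_j/D_S)\le2^{2R}$. Therefore

$$
2^{-2R}\prod_{j\in J}\sigma_j^2\le\prod_{j\in J}\ell_j\le\ell_i^k\,\theta^{1-k}\prod_{j\in J}\frac{\sigma_j}{\sigma_i},
$$

which gives (7). ∎

**Converse.** Suppose positive numbers $(\lambda_j)_{j\in\mathcal A}$ all exceed their own water level $D_S$ and satisfy $\sigma_j^2D_S=\lambda_j\phi(\lambda_j)$. Set $u_j=1/v_j=\sqrt{\lambda_j}/\sigma_j$ on $\mathcal A$, and $u_j=v_j=0$ elsewhere. Substitution in (5) shows that this point is stationary.

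### A.3 Invariant regions for one mode

Measure time from the switch and drop the mode index. Put $p=uv$ and $w=v^2-u^2$. From (5),

$$
\dot w=4\sigma^2\big[\eta u^2-(1-c)p\big].\tag{11}
$$

**Lemma 7.** *Let $(u,v)$ solve (5) with continuous coefficients satisfying $0\le1-c\le\eta\le1$, starting from $u=v=\sqrt g$ with $0<g\le1$.*

*(a) We have $0<u\le v$ and $v^2\ge g$. On bounded time intervals, the solution is bounded and $u$ is bounded away from zero.*

*(b) If $g\ge1/2$, then $p\ge1/3$.*

*(c) Let $\rho\ge1$. Suppose that on $[0,t_1]$ we have $\dot w\le0$ whenever $v^2\ge\rho$ and $p\le1$. Then $v^2\le2\rho$ on $[0,t_1]$. In a run, this hypothesis holds if $D_S\ge\sigma^2/\rho^2$ on $[0,t_1]$.*

*Proof.* (a) While $u>0$, the inequality $\eta\ge1-c$ gives

$$
\tfrac d{dt}(v-u)\ge-2\sigma^2(1-cp)(v-u),
$$

so $v\ge u$. The bounds $\frac d{dt}(u^2+v^2)\le4\sigma^2(u^2+v^2)$ and $\dot u\ge-2\sigma^2(v^2+1)u$ give the claims on bounded intervals. If $v\le1$, then $p\le1$ and $\dot v\ge0$. Hence $v^2\ge g$.

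(b) Initially $p=g\ge1/2$. At $p=1/3$ we have $\dot v\ge0$ and

$$
v\dot u\ge2\sigma^2\big[v^2(1-p)-p\big]\ge0.
$$

For $p<1/3$ the last inequality is strict and $\dot v\ge0$ still holds, so $\dot p>0$. Thus $p$ cannot fall below $1/3$.

(c) Let $\Psi=\max(v^2-u^2,\ v^2-v^{-2})$. The first entry attains the maximum when $p\le1$, and the second when $p\ge1$. In the second case $\dot v\le0$. So the upper right derivative of $\Psi$ is nonpositive whenever $v^2\ge\rho$.

Since $\Psi(0)=0$ and $\Psi\le v^2$, we get $\Psi\le\rho$. Moreover $\min(u^2,v^{-2})\le u/v\le1$, so $v^2\le\rho+1\le2\rho$.

For the last claim, $D_S\ge\sigma^2/\rho^2$ implies $1-c\ge\min(1,\rho^{-2}u^{-2})$. If $v^2\ge\rho$ and $p\le1$, then $u^2\le p$ and $\rho^2u^4\le p^4\le p$. Hence $\eta u^2\le u^2\le(1-c)p$, and (11) gives $\dot w\le0$. ∎

By (1), the vector field (5) is locally Lipschitz where all $u_j>0$. By (3) and part (a), every run exists uniquely for all time.

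### A.4 Proof of Theorem 2

**The water level stays high.** Let $J=\{j\le m:\sigma_j>\mu\}$, so that $\mu=(\delta\prod_{j\in J}\sigma_j)^{1/|J|}$. By (1), for any $\tau>0$,

$$
\lambda_j\ge\tau\sigma_j\ \text{ for all }j\in J\quad\Longrightarrow\quad D_S\ge\tau\mu.\tag{12}
$$

At the switch, $\lambda_j\ge\sigma_j^2/2\ge\sigma_j\mu/2$ on $J$. Thus $D_S(0)\ge\mu^2/2$.

Fix $0<\zeta<\mu/18$, and suppose $D_S$ first reaches $\zeta^2$ at time $t_1$. For $j\in J$, Lemma 7 with $\rho=\sigma_j/\zeta$ gives

$$
\lambda_j(t_1)=\sigma_j^2p_j^2/v_j^2\ge\sigma_j\zeta/18.
$$

Then (12) gives $D_S(t_1)\ge\zeta\mu/18>\zeta^2$, a contradiction. Let $\zeta\uparrow\mu/18$ and apply Lemma 7(c) again. At all times and for every $j$,

$$
D_S\ge\mu^2/324,\qquad v_j^2\le2\max(1,18\sigma_j/\mu).\tag{13}
$$

**A small loss cannot persist.** From now on, $u,v,p,w,c,\eta$ refer to mode 1. By (10),

$$
\mathcal L_{\rm rec}\le\sigma_1^2/27\quad\Longrightarrow\quad c\ge26/27\ \text{ and }\ p\le6/5.\tag{14}
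$$

Put $L_0=\theta\sigma_1\mu/27\le\sigma_1^2/27$. Whenever $\mathcal L_{\rm rec}\le L_0$, we have $\sigma_1^2(1-c)\le L_0$, and so

$$
\lambda_1=\frac{D_S}{1-c}\ge\frac{\sigma_1^2\mu^2}{324L_0}.
$$

Using $\eta\ge\theta^2$ in (11),

$$
\dot w/4\ge\theta^2\lambda_1-\tfrac65L_0\ge\big(\tfrac94-\tfrac65\big)L_0\ge L_0.
$$

But $w$ is bounded by (13). Hence $\mathcal L_{\rm rec}\le L_0$ cannot hold for all large $t$. This proves the first claim.

**A bound at all late times.** Assume $D_S\le\Gamma\mu^2$, and put $V=\theta\sigma_1/(6\sqrt\Gamma\mu)$. We claim that eventually $v^2\ge V/8$. For $V<4$ this follows from $v^2\ge1/2$.

Let $V\ge4$, so that $D_S\le\sigma_1^2$. If $u^2\ge2$, then $c\ge1/2$ and $p\ge2$, which gives $\dot u<0$. Hence $u^2\le2$ always.

If $w\le V-2$, then $v^2\le V$. Since $p\ge1/3$ and $\sigma_1^2(1-c)\le D_S/u^2$, equation (11) gives

$$
\frac{\dot w}4\ge\frac{\theta^2\sigma_1^2}{9v^2}-3\Gamma\mu^2v^2\ge\frac{\theta^2\sigma_1^2}{36V}.
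$$

So eventually $v^2\ge w\ge V-2\ge V/8$, as claimed.

At each late time, either $\mathcal L_{\rm rec}>\sigma_1^2/27\ge L_0$, or (13) and (14) give

$$
\mathcal L_{\rm rec}\ge\sigma_1^2(1-c)=\frac{D_Sv^2}{p^2}\ge\frac{\mu^2}{324}\cdot\frac{25}{36}\cdot\frac V8.
$$

Both bounds are at least an absolute constant times $\theta\sigma_1\mu/\sqrt\Gamma$. ∎

### A.5 Proof of Theorem 3

In part (i), $\Delta=\delta$ and $D(R)=\delta+\sum_{j\ge2}\sigma_j^2\le2R\delta$.

**Cold start.** Set $c=1-\delta$ and consider

$$
\dot u=2[v(1-cuv)-\theta^2u],\qquad\dot v=2cu(1-uv),\qquad u(0)=v(0)=\varepsilon.\tag{15}
$$

Since $\delta\le\theta^2\le1/4$, Lemma 7 applies. If $v^2\ge1/\delta$ and $p\le1$, then $u^2\le\delta p$ and $\dot w\le0$. Hence $\varepsilon\le v\le\sqrt{2/\delta}$. At $u=\varepsilon\le\sqrt\delta/2$,

$$
\dot u\ge2\varepsilon(1-2^{-1/2}-1/4)>0.
$$

Thus $u\ge\varepsilon$ always.

Let mode 1 follow (15), and hold every other mode at $u_j=v_j=\varepsilon$. Then $\lambda_j\le\varepsilon^2\delta\le\delta\lambda_1$ for $j\ge2$. Consequently $D_s=\lambda_1K^{-2s}$, $c_1=1-\delta$ and $\eta_1=\theta^2$, while $c_j=0$ and $\eta_j=1$ for $j\ge2$. This trajectory solves (5), so by uniqueness it is the run.

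In the positive quadrant, (15) has one equilibrium, given by $uv=1$ and $u^2=\delta/\theta^2$. The divergence $-2(cu^2+cv^2+\theta^2)$ is negative, which excludes periodic orbits. The Jacobian at the equilibrium has negative trace and determinant $8c\delta>0$, so the equilibrium is asymptotically stable. The trajectory stays in a compact subset of the quadrant, and the Poincaré–Bendixson theorem gives convergence. By (10), the limiting loss is $D(R)$.

**Warm start.** Apply Theorem 2 with $m=d$. Since $d\ge R$,

$$
\mu\ge(2^{-R-1})^{(d-1)/d}\,2^{-2R/d}\ge2^{-R}/4.
$$

For $j\ge2$, (13) gives $u_j^2\le v_j^2\le144$, so $\lambda_j\le144\delta$. It follows that $D_S\le\delta\max(144,u_1^2)$.

If $u_1^2\ge144$, then $c_1\ge1-\delta$ and $p_1\ge144$, so $\dot u_1<0$. Thus $u_1^2\le144$ always, and $D_S\le144\delta\le2304\mu^2$.

Theorem 2 now bounds the limit inferior below by an absolute constant times $\theta2^{-R}$. Part (i) follows from $\theta\ge\sqrt{\beta_1}/K$ and $D(R)\le2R\,2^{-2R}$.

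**Universal upper bound.** The limit of a convergent run with a complete warm-up has $W_1\ne0$ by (13), and it is stationary. For active $j$ we have $\phi(\lambda_j)\ge D_S$, so (6) gives $\lambda_j\le\sigma_j^2$. By (1) with $J=\mathcal A$,

$$
D_S\le\Delta.\tag{16}
$$

An inactive mode is stationary only if $u_j=v_j$. If it has $\sigma_j^2>\Delta$, completeness and Lemma 7(a) give $\sigma_j^2/2\le\lambda_j\le D_S$. Hence

$$
\sigma_j^2\le2\Delta\quad\text{for every inactive }j.\tag{17}
$$

Let $J=\{j:\lambda_j>D_1\}$, $k=|J|$, $h=D_1/D_S$ and $\bar\ell=\phi(D_1)$. Every active mode has $\ell_j\le\bar\ell$, with equality on $J$. Since $\bar\ell\le D_1$, (16) gives $h\ge\bar\ell/\Delta$.

On $J$ we have $\sigma_j^2=\bar\ell\lambda_j/D_S$, and $\prod_{j\in J}\lambda_j=K^2D_1^k$. By (1),

$$
\Delta\ge\Big(K^{-2S}\prod_{j\in J}\sigma_j^2\Big)^{1/k}=\bar\ell\,h\,K^{-2(S-1)/k}\ge\frac{\bar\ell^{\,2}}{\Delta}K^{-2(S-1)}.
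$$

So $\bar\ell\le K^{S-1}\Delta$. Active modes also satisfy $\ell_j\le\sigma_j^2$. Together with (17) and $K^{S-1}\ge2$, this shows that each mode costs at most $K^{S-1}\min(\sigma_j^2,\Delta)$. ∎

### A.6 Proof of Theorem 4

Let $F(y)=\sum_{j\ge1}\ln^+(y/j)$. Then $F(y)\le y$, and $F(y)\sim y$ as $y\to\infty$. Writing $\Delta=y^{-\alpha}$, water-filling gives $y\sim2R\ln2/\alpha<d$. Thus $\Delta\asymp R^{-\alpha}$, the number $m$ of modes above $\Delta$ is $\asymp R$, and $D(R)\asymp R^{1-\alpha}$. Also $\theta\asymp R^{-\nu/2}$.

**Lower bound after warm-up.** For this $m$, we have $\mu\ge\sigma_m2^{-2R/m}\gtrsim R^{-\alpha/2}$. By (13) and $u_j\le v_j$, there is a constant $C$ such that

$$
\lambda_j(t)\le CR^{-\alpha}\max\{1,(R/j)^{3\alpha/2}\}.
$$

At the level $\bar D=C(2\alpha)^{3\alpha/2}R^{-\alpha}$,

$$
\sum_j\ln^+(\lambda_j/\bar D)\le\tfrac{3\alpha}2F\big(\tfrac R{2\alpha}\big)\le\tfrac34R<2R\ln2.
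$$

Hence $D_S(t)\le\bar D\lesssim\mu^2$. Theorem 2 gives $\liminf\mathcal L_{\rm rec}\gtrsim R^{-(\alpha+\nu)/2}$. Combining this with $\mathcal L_{\rm rec}\ge D(R)$ gives the lower bound in (i).

**Upper bound at a limit.** We first show that every active mode satisfies

$$
\eta_j\lesssim(j/R)^\tau,\qquad
\tau=\begin{cases}0&\nu=0,\\ 1&\nu=1,\ \alpha>2,\\ 1/2&\nu=1,\ \alpha\le2.\end{cases}\tag{18}
$$

For $\nu=0$ this is (3). Let $\nu=1$. The function $\phi(y)$ is nondecreasing and $\phi(y)/y$ is nonincreasing. So for active $i,j$, equation (6) places $\lambda_i/\lambda_j$ between $(j/i)^{\alpha/2}$ and $(j/i)^\alpha$.

Put $\omega_s=\min(1,D_s/\lambda_j)$. Since $D_s\ge\omega_s\lambda_j$,

$$
2s\ln K=\sum_{i\in\mathcal A}\ln^+(\lambda_i/D_s)\le\alpha F(j\omega_s^{-2/\alpha})\le\alpha j\omega_s^{-2/\alpha}.
$$

Thus $\omega_s\le\min\{1,(Cj/s)^{\alpha/2}\}$. Since $\eta_j=S^{-1}\sum_s\omega_s$, summing gives (18) for $\alpha>2$. For $\alpha\le2$, use $\omega_s\le(Cj/s)^{1/2}$ instead.

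The modes $j>m$ cost $O(R^{1-\alpha})$ in total. So do the inactive modes $j\le m$, by (17). By (6), (16) and (18), the remaining modes cost at most a constant times

$$
R^{-(\alpha+\tau)/2}\sum_{j\le m}j^{(\tau-\alpha)/2}.
$$

This is $O(R^{-(\alpha+\nu)/2})$ for $\alpha>2+\nu$ and $O(R^{1-\alpha})$ for $\alpha<2+\nu$. Part (i) follows.

**Lower bound at every stationary point.** Let $\alpha>2+\nu$. Choose $C_0$ with $(\alpha+\nu)/2+2/C_0<\alpha-1$, and set $k=\lceil C_0R/\log_2R\rceil$. For large $R$ we have $2k\le d$. There are three cases.

- If $W_1=0$ or mode 1 is inactive, the loss is at least $1$.
- If at least $k$ of the first $2k$ modes are inactive, the loss is at least $k(2k)^{-\alpha}$.
- Otherwise, apply (7) to $k$ active modes among the first $2k$, including mode 1. The loss is at least $\theta(2k)^{-\alpha/2}R^{-2/C_0}\gtrsim R^{-(\alpha+\nu)/2-2/C_0}$.

Each bound is $\gtrsim(R/\log R)^{1-\alpha}$.

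**A matching stationary point.** Now set $k=\lfloor R/(\alpha\log_2R)\rfloor$. For $h\in[1,2^{2R}]^S$, the function

$$
\psi_h(y)=y\sum_s\beta_s\min(y,h_s)
$$

is an increasing bijection of $(0,\infty)$. There is a unique $D>0$ such that the numbers $y_j=\psi_h^{-1}(\sigma_j^2/D)$, $j\le k$, have product $2^{2R}$. Both $D$ and $y$ depend continuously on $h$.

We have $y_1\ge2^{2R/k}\ge R^{2\alpha}$. Since $\psi_h(y)/y$ is nondecreasing, $y_1/y_k\le k^\alpha\le R^\alpha$. So every $y_j\ge R^\alpha>1$, and $\mathsf{WL}(y,K^S)=1$.

The map $h\mapsto(\mathsf{WL}(y,K^s))_{s\le S}$ is therefore a continuous self-map of the cube $[1,2^{2R}]^S$. By Brouwer's theorem it has a fixed point. At that point, $\lambda_j=Dy_j$ has water levels $D_s=Dh_s$, with $D_S=D$, and

$$
\lambda_j\phi(\lambda_j)=D^2\psi_h(y_j)=\sigma_j^2D_S.
$$

The converse in Appendix A.2 gives a stationary point with loss

$$
\sum_{j\le k}\sigma_j^2/y_j+\sum_{j>k}\sigma_j^2\lesssim R^{-\alpha}+k^{1-\alpha}\lesssim(R/\log R)^{1-\alpha}.\qquad∎
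$$

## B Proofs for Section 4

### B.1 Proof of Theorem 5

Write $L=\mathcal L_{\rm rec}$ and $D=D_S$, and order the $\lambda_j$ decreasingly. Matrix norms are operator norms. We may assume $L\le\sigma_d^2/(9\kappa^d)$. Then $W_1$ is invertible. Otherwise some unit projection of $x$ would be independent of $z$, giving $L\ge\sigma_d^2$.

**The latent error is nearly isotropic.** Put

$$
E=\mathbb E[ee^\top],\qquad G=W_1EW_1^\top,\qquad A=W_1W_2.
$$

The first equation of (8) gives $\mathbb E[ex^\top]=E\preceq\Sigma$. It also makes the decomposition $r_S=W_1e+(A-I)z_q$ orthogonal. By (Q),

$$
\operatorname{tr}G+\mathbb E\|(A-I)z_q\|^2\le\kappa D.\tag{19}
$$

By (2), $E$ is invertible. Let $\rho_1\ge\dots\ge\rho_d\ge1$ be the eigenvalues of $E^{-1}\Sigma$, which are also those of $G^{-1}\Sigma_z$. Put $y_j=\max(1,\lambda_j/D)$.

Since $G\preceq\kappa DI$, we have $\rho_j\ge y_j/\kappa$. By (2), $\prod_j\rho_j\le2^{2R}=\prod_jy_j$. Hence $\rho_j\le\kappa^{d-1}y_j$. Also $E\preceq LI$ gives $\rho_j\ge\sigma_j^2/L$. Therefore

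$$
y_j\ge\kappa^{1-d}\sigma_j^2/L\ge9\kappa.\tag{20}
$$

In particular, $\lambda_j=Dy_j$ for all $j$. Thus $\det G=\det\Sigma_z/\prod_j\rho_j\ge D^d$, and

$$
\kappa^{1-d}D\,I\preceq G\preceq\kappa D\,I.\tag{21}
$$

For a unit vector $f$, (20) and (Q) give

$$
\|f^\top z_q\|_{L^2}\ge\sqrt{\lambda_d}-\sqrt{\kappa D}\ge2\sqrt{\kappa D}.
$$

Then (19) gives $\|A-I\|\le1/2$.

**The commitment matrix.** Let $N=\sum_s\beta_s\mathbb E[r_sr_s^\top]$. By (C),

$$
N=\sum_s\beta_s\mathbb E[r_sz^\top],\qquad B\Sigma_z=N+\sum_s\beta_s\mathbb E[\hat z_s\hat z_s^\top]\succeq N.
$$

The scalar case of (2), applied along the top eigenvector of $\Sigma_z$, gives $\|N\|\ge B\theta^2\lambda_1$. Consequently

$$
\det N\le\|N\|\prod_{j\ge2}B\lambda_j\le\|N\|^d\,\theta^{-2(d-1)}\,2^{2R}\,y_1^{-d}.\tag{22}
$$

**Encoder stationarity.** Multiply the second equation of (8) on the right by $W_1^\top$. With $P=(W_1W_1^\top)^{-1}$,

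$$
N=W_2^\top EW_1^\top=A^\top PG.
$$

Since $L=\operatorname{tr}(PG)$, (21) gives $\|P\|\le\kappa^{d-1}L/D$. Hence $\|N\|\le\frac32\kappa^dL$. Also, by (2),

$$
\det N=\det A\,\det E\ge2^{-d}\,2^{-2R}\det\Sigma.
$$

Insert these two estimates and (20) into (22), and take $d$-th roots. This gives

$$
L^2\ge\frac{\theta^{2(1-1/d)}\,\sigma_1^2\,(\det\Sigma)^{1/d}\,2^{-4R/d}}{3\kappa^{2d-1}},
$$

which implies the theorem. ∎

### B.2 Accuracy of greedy RVQ

**Lemma 8.** *For every nonzero centered Gaussian $z\in\mathbb R^d$, greedy RVQ satisfies $\mathbb E\|r_S\|^2\le C_{d,S}(\log K)^{2S}D_S$.*

*Proof.* Order the $\lambda_j$ decreasingly and rescale so that $\lambda_1=D_0=1$. Then $D_s\ge\delta$. Put $\Lambda=\ln(1/\delta)\ge1$.

An optimal quantizer satisfies the centroid condition $q_s=\mathbb E[r_{s-1}\mid q_s]$. Hence

$$
\mathbb E[r_sr_s^\top]\preceq\mathbb E[r_{s-1}r_{s-1}^\top]\preceq\Sigma_z,\qquad\|r_s\|_{L^4}\le2\|r_{s-1}\|_{L^4}.
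$$

In particular, all residuals have fourth moments bounded in terms of $d$ and $S$.

**A scalar quantizer.** For every real random variable $\xi$ and integer $n\ge1$, there is a quantizer with at most $n$ levels and mean squared error at most

$$
16\Lambda^2n^{-2}\,\mathbb E\xi^2+\delta(1+\mathbb E\xi^4).\tag{23}
$$

For $n\le2$, output zero. For $n\ge3$, output zero when $|\xi|\notin[\delta^{1/2},\delta^{-1/2}]$, which costs at most the second term. For each sign, divide the remaining range into $\lfloor(n-1)/2\rfloor\ge n/4$ intervals of equal logarithmic length, and round toward zero. The relative error is at most $4\Lambda/n$.

**Induction over stages.** Suppose $\mathbb E\|r_{s-1}\|^2\le\kappa_{s-1}D_{s-1}$, starting with $\kappa_0=d$. With $t_j$ as in (9), the $j$-th eigenvalue of $\mathbb E[r_{s-1}r_{s-1}^\top]$ is at most

$$
\min(\lambda_j,\kappa_{s-1}D_{s-1})\le\kappa_{s-1}t_jD_s.
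$$

Quantize the corresponding principal coordinate using (23) with $n_j=\lfloor\sqrt{t_j}\rfloor$. Then $\prod_jn_j\le K$ and $n_j^2\ge t_j/4$. The optimal codebook does at least as well as this product codebook, so

$$
\mathbb E\|r_s\|^2\le d\,(64\Lambda^2\kappa_{s-1}+C_{d,S})\,D_s.
$$

Iterating $S$ times proves the lemma. ∎

### B.3 Proof of Corollary 6

**Lower bound.** If $W_1=0$, the loss is at least $1$. Otherwise, the centroid condition gives (C), and Lemma 8 gives (Q) with $\kappa^d=K^{o(1)}$. Since $\theta=1/K$, the second entry of the minimum in Theorem 5 is

$$
K^{-[(d-1)(1+a)+2S]/d}=K^{-2a}=\sigma_d^2.
$$

Every stationary point therefore has loss at least $K^{-2a-o(1)}$.

**A matching stationary point.** Take $W_1=\mathrm{diag}(u,0,\dots,0)$ and $W_2=\mathrm{diag}(v,0,\dots,0)$. Let $\xi_s$ be the partial sums of a greedy RVQ for $x_1$, and use its rescaling by $u$ for the latent. By independence of the coordinates, (8) reduces to

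$$
uv=\frac{\mathbb E[x_1\xi_S]}{\mathbb E\xi_S^2},\qquad v\,\mathbb E(x_1-uv\,\xi_S)^2=\beta_1u\,\mathbb E(x_1-\xi_1)^2.
$$

The first equation fixes $uv$, which is positive because $\mathbb E(x_1-\xi_S)^2<1$. The second then fixes a positive value of $v/u$. So a solution exists. By Lemma 8, its loss is at most $K^{-2S+o(1)}+(d-1)K^{-2a}$. This is $K^{-2a+o(1)}$, since $a<S$.

**The warm-up checkpoint.** For $W_1=W_2=I$, the loss is $\mathbb E\|r_S\|^2$. Because $a<S$, all modes lie above the water level, and

$$
D_S=\Delta=K^{-2a-2(S-a)/d}.
$$

Lemma 8 gives the stated bound. ∎
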